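\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\Ut}{U_{[0,\tf]}}
\newcommand{\Vt}{V_{[0,\tf]}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{\underline{\delta}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[The Value Function under Perturbed Dwell Times]{Lipschitz Continuity of the
Value Function in Nonconvex Mixed-Integer Optimal Control with Perturbed Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Mixed-integer optimal control; optimal value function; Lipschitz continuity;
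minimum dwell time; semilinear evolution equations; Slater condition}

\begin{abstract}
Gugat and Hante proved that the optimal value of a mixed-integer control problem on a
Banach space is a locally Lipschitz function of the initial state, the costs and the
constraints, provided that the dynamics are linear, the problem is convex in the ordinary
control and every integer control has a Slater point. We extend this theorem to semilinear
dynamics, to nonconvex costs and to perturbations under which integer controls cease to be
feasible. Our main result is joint Lipschitz continuity in the data and in mode-dependent
minimum dwell times. For smooth data and pointwise control constraints the Lipschitz
constant is independent of the dwell times, which may even vanish. For two larger classes
of problems it grows at most like $\dmin^{-1}$ and $\dmin^{-2}$ as the smallest dwell time
$\dmin$ tends to zero. Examples show that both rates are optimal.
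\end{abstract}

\maketitle

\section{Introduction}
A mixed-integer optimal control problem asks for two inputs of an evolution equation that
together minimize a cost: an ordinary control $u$ and an integer control $v$ that selects
one of finitely many modes. Switched systems and systems with alternative actuators are
typical instances \cite{SBD,HS}. In practice a mode, once selected, often has to be kept
for a minimum dwell time \cite{ZRS}. Dwell times may be uncertain or a matter of design,
just like the initial state or the bounds on $u$. We therefore ask how strongly the optimal
value reacts when all of these data are changed.

For mixed-integer programs in finite dimensions, Slater-type conditions are the usual way
to exclude jumps of the optimal value \cite{Williams,Gugat}. Gugat and Hante \cite{GH}
carried this approach over to control problems on Banach spaces. Their main result
\cite[Theorems~3 and~4]{GH}, see also \cite{Hante}, gives local Lipschitz continuity with
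respect to a parameter $\lambda$ in the initial state, the costs and the constraints. It
requires linear dynamics, convex costs and constraints, and a Slater point for
\emph{every} integer control. We know of no later extension; recent regularity results
such as \cite{DJV,Berger} concern the dependence on initial data. The Slater condition
implies that no integer control is ever infeasible. It therefore fails for dwell time
constraints, whose violation cannot be repaired by any choice of $u$. For such constraints,
Zeile, Robuschi and Sager \cite{ZRS} bound the error of rounding a relaxed control. Bounds
of this kind compare the problem with its relaxation and do not imply continuity at a
positive dwell time. In a related question, Chitour, Mason and Sigalotti \cite{CMS} rescale
time to show that the $L^2$-gain of a switched linear system is right-continuous in the
dwell time. A small example shows that the loss of integer controls can produce jumps, and
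that the precise form of the constraint matters.

\begin{example}\label{ex:intro}
For $\delta\in(0,1]$, consider the problem
\[
\text{minimize}~y(1)^2~\text{subject to}\quad \dot y=2v-1,\quad y(0)=0,\quad v(t)\in\{0,1\}.
\]
If all maximal intervals on which $v$ is constant must have length at least $\delta$, the
optimal value is $0$ for $\delta\le1/2$ and $1$ for $\delta>1/2$. If the last interval may
be cut off by the end of the horizon, the optimal value is $\max\{2\delta-1,0\}^2$.
\end{example}

We use the second convention, which admits the restrictions of all signals on
$[0,\infty)$ that respect the dwell times. Let $\nu(\lambda,\delta)$ be the optimal value,
where the vector $\delta$ contains one dwell time for each mode. We first prove Lipschitz
continuity in $\lambda$, uniformly in $\delta$, under hypotheses that are weaker than those
of \cite{GH} and allow for semilinear dynamics and nonconvex costs. For $\delta=0$ and a
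class of integral and state constraints we show that a single Slater point is enough.
Our main result, Theorem~\ref{thm:joint}, is the joint estimate
\[
|\nu(\lambda,\delta)-\nu(\lambda',\delta')|
\le L_\nu|\lambda-\lambda'|+C\,\dmin^{\,r-2}\,|\delta-\delta'| ,
\]
where $\dmin$ is a lower bound for the dwell times and $r\in\{0,1,2\}$ describes the
regularity of the problem. The factor $\dmin^{r-2}$ is optimal for $r=0$ and $r=1$. For
$r=2$ the estimate holds for all nonnegative dwell times.

The case $r=2$ is the heart of the paper. Raising a dwell time from $\delta$ to
$\delta+\eta$ may delay the late switches of a control by an amount of order
$\eta/\delta$, so a direct comparison of trajectories cannot give a uniform constant.
We write the necessary stretching of time as a combination, with negative coefficients, of
time changes that each delete one short phase. Deletions respect the dwell times, so they
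cannot improve an optimal control, and this bounds the cost of the stretching.

The auxiliary tools are classical. Restoring feasibility by a step towards a Slater point
goes back to Robinson \cite{Robinson}, mixing two controls by rapid switching is standard
in proofs of the maximum principle \cite{LiYong}, and the derivative of a time change was
used as a new control by Dubovitskii and Milyutin \cite{DM}, see also \cite{DMF}.

\section{Setting and Preliminaries}\label{sec:setting}
Let $Y$, $U$ and $\Lambda$ be Banach spaces, $B\subset\Lambda$ a set of parameters,
$\Vcal=\{0,\ldots,N-1\}$ the set of modes and $\tf>0$. Let $A$ generate a strongly
continuous semigroup $\{T(t)\}_{t\ge0}$ on $Y$. We denote by $\Ut$ a Banach space of
strongly measurable functions $u\colon[0,\tf]\to U$ and by $\Vt$ the set of all measurable
$v\colon[0,\tf]\to\Vcal$. Functions that agree almost everywhere are identified. The state
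equation is
\begin{equation}\label{eq:state}
\dot y(t)=Ay(t)+f(\lambda,t,y(t),u(t),v(t)),\qquad y(0)=y_0(\lambda),
\end{equation}
where $f$ is strongly measurable in $t$ and continuous in $(y,u)$. We suppose throughout
that \eqref{eq:state} has a unique mild solution $y(\cdot;\lambda,w)\in C([0,\tf];Y)$ for
every $\lambda\in B$ and every $w=(u,v)\in\Ut\times\Vt$.

\begin{definition}
For $\delta=(\delta_i)_{i\in\Vcal}\in[0,\infty)^N$, let $V(\delta)$ consist of those
$v\in\Vt$ with the following property: if $\delta_i>0$, then up to a null set $\{v=i\}$ is
a finite union of intervals, each of which has length at least $\delta_i$ or ends at $\tf$.
The \emph{phases} of a step function $v$ are the maximal intervals on which it is constant.
\end{definition}

Thus $V(0)=\Vt$, and a step function lies in $V(\delta)$ if and only if each phase other
than the last is at least as long as the dwell time of its mode. We write
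$|\delta|=\sum_i|\delta_i|$ and denote the unit vectors by $e_i$.

Given a real-valued cost function $\varphi$ and constraint functions $g^v_1,\ldots,g^v_M$,
we study the problem
\begin{equation}\label{eq:miocp}
\left.\begin{array}{l}
\text{minimize}~J(\lambda,u,v):=\varphi(\lambda,y(\cdot;\lambda,u,v),u,v)~\text{subject to}\\[2pt]
\quad g_k^v(\lambda,u,t)\le0,\quad t\in[0,\tf],~k=1,\ldots,M,\\[2pt]
\quad u\in\Ut,\quad v\in V(\delta).
\end{array}\right\}
\end{equation}
The problem of \cite{GH} is the case $\delta=0$ with $f$ independent of $\lambda$. We
suppose that $G(\lambda,u,v)=\max_k\sup_t g_k^v(\lambda,u,t)$ is finite, put $G\equiv-1$
if $M=0$, and call $w$ \emph{admissible} for $\lambda$ if $G(\lambda,w)\le0$. The optimal
values for fixed and for free $v$ are
\[
\nu^v(\lambda)=\inf\{J(\lambda,u,v): G(\lambda,u,v)\le0\},\qquad
\nu(\lambda,\delta)=\inf_{v\in V(\delta)}\nu^v(\lambda).
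\]
Clearly, $\nu$ is nondecreasing in each $\delta_i$.

\begin{assumption}\label{ass:lip}
There are $R,L>0$ such that, with $W=\{(u,v)\in\Ut\times\Vt:|u|\le R\}$, the following
holds for all $\lambda,\lambda'\in B$.
\begin{itemize}
\item[(i)] $\nu(\lambda,0)>-\infty$, and none of the values $\nu^v(\lambda)$ changes if
the infimum is restricted to $|u|\le R$.
\item[(ii)] If $w\in W$ is admissible for $\lambda$, then
\[
J(\lambda',w)\le J(\lambda,w)+L|\lambda-\lambda'|,\qquad G(\lambda',w)\le L|\lambda-\lambda'| .
\]
\end{itemize}
\end{assumption}

So far the data may depend on $v$ in an arbitrary way. In order to compare different
integer controls we need some structure. The next assumption is not used in
Theorem~\ref{thm:lambda}.

\begin{assumption}\label{ass:structure}
We have $\Ut=L^\infty(0,\tf;U)$, $\varphi=\varphi(\lambda,y)$ and
\[
G(\lambda,w)=\max\Bigl\{\esssup_{t\in[0,\tf]}\gamma(\lambda,t,w(t)),\;P(\lambda,w)\Bigr\},
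\qquad P(\lambda,w)=\psi(\lambda,y(\cdot;\lambda,w)),
\]
where $\gamma(\lambda,t,a,i)$ is continuous in $(t,a)\in[0,\tf]\times U$. There are a set
$K\subset Y$, containing $y(t;\lambda,w)$ for all $t$, $\lambda\in B$ and $w\in W$, and a
constant $C_0$ such that for all $\lambda\in B$, $t\in[0,\tf]$, $|a|\le R$ and $i\in\Vcal$
\begin{itemize}
\item[(i)] $f(\lambda,t,\cdot,a,i)$ is bounded by $C_0$ and $C_0$-Lipschitz on $K$,
\item[(ii)] $\varphi(\lambda,\cdot)$ and $\psi(\lambda,\cdot)$ are $C_0$-Lipschitz on
$C([0,\tf];K)$.
\end{itemize}
\end{assumption}

Here $\gamma$ describes pointwise mixed control constraints and $\psi$ describes state
constraints; an absent constraint is represented by the constant $-1$. Running costs and
integral constraints are included by appending the integrals to the state. From now on,
$C,C_1,C_2$ denote constants that depend only on $A$, $\tf$ and the constants in the
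hypotheses. They never depend on $\lambda$, on $\delta$ or on the controls.

\begin{lemma}\label{lem:gronwall}
Let Assumption~\ref{ass:structure} hold, let $w,w'\in W$ and $y=y(\cdot;\lambda,w)$. Then
\begin{multline*}
|J(\lambda,w)-J(\lambda,w')|+|P(\lambda,w)-P(\lambda,w')|\\
\le C\int_0^{\tf}|f(\lambda,t,y(t),w(t))-f(\lambda,t,y(t),w'(t))|\,dt .
\end{multline*}
The integral is at most $2C_0\,|\{w\ne w'\}|$.
\end{lemma}
\begin{proof}
Let $I$ be the integral and $y'=y(\cdot;\lambda,w')$. The variation of constants formula
gives $|y(t)-y'(t)|\le CI+C\int_0^t|y-y'|\,ds$. Apply Gronwall's inequality and
Assumption~\ref{ass:structure}(ii). The last claim follows from $|f|\le C_0$.
\end{proof}

\section{Perturbation of the constraints for nonconvex problems}\label{sec:constraints}
In this section the dwell times are fixed. The following constraint qualification refers
to the functions $g_k^v$ only and ignores the dwell time constraint.

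\begin{assumption}{\bf (CQ)}\label{ass:cq}
There are $\omega,\Gamma>0$ such that, for all $\lambda\in B$ and $v\in\Vt$, the function
$G(\lambda,\cdot,v)$ is convex on the ball $\{|u|\le R\}$, this ball contains a point
$\bar u$ with $G(\lambda,\bar u,v)\le-\omega$, and one of the following holds:
\begin{itemize}
\item[(a)] $J(\lambda,\cdot,v)$ is Lipschitz on the ball with constant $\Gamma/(2R)$;
\item[(b)] $J(\lambda,\cdot,v)$ is convex on the ball and
$J(\lambda,\bar u,v)\le\nu^v(\lambda)+\Gamma$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:penalty}
Under (CQ), for all $\lambda\in B$ and $(u,v)\in W$,
\[
\nu^v(\lambda)\le J(\lambda,u,v)+\frac{\Gamma}{\omega}\max\{G(\lambda,u,v),0\}.
\]
\end{lemma}
\begin{proof}
We may suppose that $g=G(\lambda,u,v)>0$. Put $\theta=g/(g+\omega)$. By convexity of $G$,
the pair $((1-\theta)u+\theta\bar u,v)$ is admissible. In case (a) its cost is at most
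$J(\lambda,u,v)+\Gamma\theta$, and $\theta\le g/\omega$. In case (b) the value
$\nu^v(\lambda)$ is finite and satisfies
$\nu^v(\lambda)\le(1-\theta)J(\lambda,u,v)+\theta(\nu^v(\lambda)+\Gamma)$. Since
$\theta/(1-\theta)=g/\omega$, this is the claim.
\end{proof}

\begin{theorem}\label{thm:lambda}
Let Assumption~\ref{ass:lip} and (CQ) hold and put $L_\nu=L(1+\Gamma/\omega)$. Then
\[
|\nu(\lambda,\delta)-\nu(\lambda',\delta)|\le L_\nu|\lambda-\lambda'|
\quad\text{for all}~\lambda,\lambda'\in B,~\delta\in[0,\infty)^N .
\]
\end{theorem}
\begin{proof}
The values are finite, because $V(\delta)$ contains the constant functions. If
$(u,v)\in W$ is admissible for $\lambda$, then Lemma~\ref{lem:penalty} at $\lambda'$ and
Assumption~\ref{ass:lip}(ii) give
$\nu^v(\lambda')\le J(\lambda,u,v)+L_\nu|\lambda-\lambda'|$. Take the infimum over all such
pairs with $v\in V(\delta)$, and exchange $\lambda$ and $\lambda'$.
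\end{proof}

\begin{remark}\label{rem:GH}
For $\delta=0$, case (b) contains \cite[Theorems~3 and~4]{GH}. Indeed, the constraint
qualification there bounds the Slater points together with all admissible controls of
smaller cost, which provides $R$. It also bounds the costs of the Slater points from above
and the optimal value from below, which provides $\Gamma$. Assumption~\ref{ass:lip}(ii)
follows from the Lipschitz conditions of \cite{GH} and from \cite[Lemma~1]{GH}.

Case (a) needs neither linear dynamics nor convex costs. By Gronwall's inequality it
applies, for instance, if $\Ut=L^\infty(0,\tf;U)$, the states for $w\in W$ are uniformly
bounded, and $f$ and $\varphi$ are uniformly Lipschitz in $(y,u)$ on bounded sets.
Continuity in $u$ would not suffice: for $|\lambda|\le1/2$, the minimum of
$\int_0^1u^{1/3}\,dt$ subject to $\lambda\le u\le1$ is $\lambda^{1/3}$.
\end{remark}

A budget such as $\int_0^{\tf}v\,dt\le\lambda$ violates (CQ), since it excludes some integer
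controls altogether. In the absence of dwell times, one strictly admissible pair is enough
for constraints of this type.

\begin{theorem}\label{thm:single}
Let Assumptions~\ref{ass:lip} and~\ref{ass:structure} hold. Suppose that there is
$\omega>0$ such that for every $\lambda\in B$
\begin{itemize}
\item[(i)] on $\{|a|\le R\}$ the maps $f(\lambda,t,x,\cdot,i)$, $x\in K$, are
$C_0$-Lipschitz, the maps $\gamma(\lambda,t,\cdot,i)$ are convex, and there are points
$\bar a_i$ in this ball with $\gamma(\lambda,t,\bar a_i,i)\le-\omega$ for all $t$ and $i$;
\item[(ii)] there are a convex continuous function $\Psi$ on $C([0,\tf];Y)$ and a map $b$
such that, for all $w\in W$, we have $b(\cdot,w(\cdot))\in L^1(0,\tf;Y)$ and
\[
P(\lambda,w)=\Psi(z_w),\qquad z_w(t)=\int_0^tT(t-s)b(s,w(s))\,ds;
\]
\item[(iii)] $G(\lambda,\bar w)\le-\omega$ for at least one $\bar w\in W$.
\end{itemize}
Then $\nu(\cdot,0)$ is Lipschitz continuous on $B$.
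\end{theorem}

Condition (ii) covers constraints $\int_0^{\tf}c(\lambda,t,u,v)\,dt\le0$, with $c$ possibly
nonconvex, for arbitrary semilinear dynamics. It also covers convex state constraints if
$f$ does not depend on $y$.

\begin{proof}
Let $\lambda'\neq\lambda$, let $w=(u,v)\in W$ be admissible for $\lambda'$ and put
$g=L|\lambda-\lambda'|$. Then $G(\lambda,w)\le g$ and $J(\lambda,w)\le J(\lambda',w)+g$.
With $\theta=g/(g+\omega)$, define $w'=(u',v)$ by
$u'(t)=(1-\theta)u(t)+\theta\bar a_{v(t)}$. By (i) and Lemma~\ref{lem:gronwall},
\[
\gamma(\lambda,t,w'(t))\le0~\text{a.\,e.},\qquad P(\lambda,w')\le C_2g,\qquad
J(\lambda,w')\le J(\lambda',w)+C_2g
\]
with some $C_2>0$. Let $\vartheta=2C_2g/(2C_2g+\omega)$. Then
\begin{equation}\label{eq:strict}
\Psi\bigl((1-\vartheta)z_{w'}+\vartheta z_{\bar w}\bigr)\le(1-\vartheta)C_2g-\vartheta\omega<0 .
\end{equation}
Let $w_k$ equal $\bar w$ on $E_k=\bigcup_{j=0}^{k-1}[j\tf/k,(j+\vartheta)\tf/k)$ and $w'$
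elsewhere. With $\beta=b(\cdot,\bar w)-b(\cdot,w')$ we have
\[
z_{w_k}(t)-(1-\vartheta)z_{w'}(t)-\vartheta z_{\bar w}(t)
=\int_0^t(\chi_{E_k}(s)-\vartheta)\,T(t-s)\beta(s)\,ds .
\]
As $k\to\infty$, this tends to zero uniformly in $t$. For continuous $\beta$ the reason is
that $T(t-s)\beta(s)$ is uniformly continuous on $\{0\le s\le t\le\tf\}$, while
$\chi_{E_k}-\vartheta$ has mean zero on each period. The general case follows by density in
$L^1$. By \eqref{eq:strict}, $w_k$ is admissible for $\lambda$ if $k$ is large. Since
$|E_k|=\vartheta\tf\le Cg$, Lemma~\ref{lem:gronwall} yields
$\nu(\lambda,0)\le J(\lambda',w)+Cg$. Take the infimum over $w$ and exchange the
parameters. The values are finite by (iii) and Assumption~\ref{ass:lip}(i).
\end{proof}

Example~\ref{ex:one} below shows that Theorem~\ref{thm:single} fails for positive dwell
times.

\section{Perturbation of the dwell times}\label{sec:dwell}
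Throughout this section Assumptions~\ref{ass:lip}--\ref{ass:cq} hold. We fix
$\lambda\in B$ and drop it from the notation. For a fixed $\mu$ in the resolvent set of $A$
we use the weaker norm $|z|_{-1}=|(\mu-A)^{-1}z|$ on $Y$. It satisfies
\begin{equation}\label{eq:weak}
|z|_{-1}\le C|z|,\qquad |T(t)z|_{-1}\le C|z|_{-1},\qquad |Ax|_{-1}\le C|x|
\end{equation}
for $z\in Y$, $t\in[0,\tf]$ and $x\in D(A)$. We distinguish three levels of regularity.

\begin{definition}\label{def:order}
The following conditions are understood for all $\lambda\in B$, $t,t'\in[0,\tf]$,
$x,x'\in K$, $|a|\le R$, $i\in\Vcal$ and $z\in Y$.

Every problem satisfying Assumption~\ref{ass:structure} has \emph{order $0$}.

It has \emph{order $1$} if, in addition, $K\subset D(A)$, $|Ax|\le C_0$, and
$f(\cdot,x,a,i)$ and $\gamma(\cdot,a,i)$ are $C_0$-Lipschitz.

It has \emph{order $2$} if it has order $1$, $\psi$ is absent, $\gamma$ does not depend on
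$t$, $\varphi(y)=\varphi_{\mathrm f}(y(\tf))$, and there are $q=q(x)\in Y^*$,
$f_t=f_t(t,x,a,i)\in Y$ and linear operators $f_y=f_y(t,x,a,i)$ on $Y$ such that
$|f_t|,\|f_y\|\le C_0$, the maps $f_t$ and $f_yz$ are continuous in $(t,x,a)$, and
\begin{gather}
\begin{split}
|f(t',x',a,i)-f(t,x,a,i)-(t'-t)f_t&-f_y(x'-x)|_{-1}\\
&\le C_0\bigl(|t'-t|^2+|x'-x|^2\bigr),
\end{split}\label{eq:taylor}\\
\varphi_{\mathrm f}(x')\le\varphi_{\mathrm f}(x)+\langle q,x'-x\rangle+C_0|x'-x|^2,
\label{eq:semiconcave}\\
|f_yz|_{-1}+|\langle q,z\rangle|\le C_0|z|_{-1}.\label{eq:dual}
\end{gather}
\end{definition}

If $A$ and $K$ are bounded, as for ordinary differential equations with bounded states,
the condition on $Ax$ is automatic and the two norms are equivalent. Then
\eqref{eq:taylor}--\eqref{eq:dual} hold as soon as $f$ and $\varphi_{\mathrm f}$ are
uniformly of class $C^{1,1}$ in $(t,x)$. The weaker norm serves to admit superposition
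operators, see Example~\ref{ex:heat}.

\begin{lemma}\label{lem:measure}
For all $v,v'\in\Vt$ we have $|\nu^v-\nu^{v'}|\le C\,|\{v\ne v'\}|$. Moreover,
$\nu(\delta)$ is the infimum of $\nu^v$ over the step functions $v\in V(\delta)$.
\end{lemma}
\begin{proof}
Let $(u,v)\in W$ be admissible and $m=|\{v\ne v'\}|$. Let $u'$ equal $u$ on $\{v=v'\}$ and
the Slater point of $v'$ elsewhere. Then $(u',v')\in W$ satisfies the pointwise constraint,
and Lemma~\ref{lem:gronwall} gives $G(u',v')\le Cm$ and $J(u',v')\le J(u,v)+Cm$. The first
claim follows from Lemma~\ref{lem:penalty} and symmetry.

If $v\in V(\delta)$, the set on which $v$ takes values in $\{i:\delta_i=0\}$ is a finite
union of intervals, because its complement is. On this set we approximate $v$ in measure by
step functions with values in $\{i:\delta_i=0\}$. The resulting controls are step functions
in $V(\delta)$, so the second claim follows from the first.
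\end{proof}

A \emph{time change} is a step function $\xi\colon[0,\tf]\to[0,\infty)$ with
$\int_0^{\tf}\xi\,ds=\tf$. With $\tau(s)=\int_0^s\xi$, we define the control
$w^\xi=(u^\xi,v^\xi)$ almost everywhere on $[0,\tf]$ by
\[
w^\xi(\tau(s))=w(s)\quad\text{whenever}~\xi(s)>0 .
\]
Thus pieces of $w$ are stretched where $\xi>1$ and deleted where $\xi=0$. It is essential
that the next estimate involves only the $L^1$-norm $\|\xi-1\|_1$, because our time changes
will not be uniformly bounded.

\begin{lemma}\label{lem:expansion}
Let the problem have order $r\in\{1,2\}$ and let $w=(u,v)\in W$ be admissible. Then there
is a linear functional $\ell$ on the real step functions, depending on $w$, such that
\begin{equation}\label{eq:expansion}
\nu^{v^\xi}\le J(w)+\ell(\xi-1)+C_1\|\xi-1\|_1^{\,r}
\end{equation}
for every time change $\xi$. For $r=1$ one can take $\ell=0$.
\end{lemma}
\begin{proof}
For $F\in L^1(0,\tf;Y)$, a continuous function $x$ is a mild solution of $\dot x=Ax+F$ if
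and only if $\int_0^tx\in D(A)$ and $x(t)=x(0)+A\int_0^tx+\int_0^tF$ for all $t$, see
\cite[Section~3.1]{ABHN}. Suppose that $x$ has values in $D(A)$ and $Ax$ is bounded. Then
$Ax$ is strongly measurable, being a pointwise limit of the continuous functions
$(T(h)x-x)/h$. As $A$ is closed, the condition becomes $x(t)=x(0)+\int_0^t(Ax+F)$. For such
functions we may thus pass freely between the mild and the integrated form.

Let $y$ and $\tilde y$ be the states of $w$ and $w^\xi\in W$. By the above, both are
$2C_0$-Lipschitz. Put $\zeta=\xi-1$, $z=\tilde y\circ\tau$, $d=z-y$ and
\[
F(s)=Ay(s)+f(s,y(s),w(s)),\qquad p(s)=f(\tau(s),z(s),w(s))-f(s,y(s),w(s)).
\]
The function $F+Ad+p=Az+f(\tau,z,w)$ is bounded by $2C_0$. On each interval where $\xi$ is
constant, an affine substitution gives $\dot z=\xi\,(F+Ad+p)$; if $\xi=0$ there, both sides
vanish. Since $\dot y=F$, we obtain
\begin{equation}\label{eq:d}
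\dot d=Ad+p+\zeta\,(F+Ad+p),\qquad d(0)=0 .
\end{equation}
We have $|\tau(s)-s|\le\|\zeta\|_1$ and $|p|\le C_0(|d|+\|\zeta\|_1)$. The mild form of
\eqref{eq:d} and Gronwall's inequality therefore yield
\begin{equation}\label{eq:first}
|d(s)|+|p(s)|\le C\|\zeta\|_1 .
\end{equation}
Hence $|\tilde y(s)-y(s)|\le2C_0|\tau(s)-s|+|d(s)|\le C\|\zeta\|_1$. Also
$\gamma(\tau(s),w(s))\le C_0\|\zeta\|_1$ almost everywhere. It follows that
$J(w^\xi)\le J(w)+C\|\zeta\|_1$ and $G(w^\xi)\le C\|\zeta\|_1$, and
Lemma~\ref{lem:penalty} proves the case $r=1$.

Now let $r=2$. Then $w^\xi$ is admissible, so $\nu^{v^\xi}\le J(w^\xi)$. Evaluate $f_t$ and
$f_y$ at $(s,y(s),w(s))$ and let $\hat d_\zeta$ be the mild solution of
\[
\dot x=Ax+f_yx+f_t\int_0^s\zeta+\zeta F,\qquad x(0)=0 .
\]
The coefficients are bounded, strongly measurable and independent of $\zeta$. So
$\hat d_\zeta$ is well defined for every step function $\zeta$ and is linear in $\zeta$. By
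\eqref{eq:d}, the difference $d-\hat d_\zeta$ is the mild solution of
$\dot x=Ax+f_yx+\rho$, $x(0)=0$, where
\[
\rho=\bigl[p-(\tau(s)-s)f_t-f_yd\bigr]+\zeta\,(Ad+p).
\]
From \eqref{eq:weak}, \eqref{eq:taylor} and \eqref{eq:first} we get
$|\rho(s)|_{-1}\le C\|\zeta\|_1^2+C|\zeta(s)|\,\|\zeta\|_1$, and thus
$\int_0^{\tf}|\rho|_{-1}\,ds\le C\|\zeta\|_1^2$. By \eqref{eq:weak} and \eqref{eq:dual},
Gronwall's inequality applies in the norm $|\cdot|_{-1}$ and gives
\[
|d(\tf)-\hat d_\zeta(\tf)|_{-1}\le C\|\zeta\|_1^2 .
\]
Since $\tau(\tf)=\tf$, we have $\tilde y(\tf)=y(\tf)+d(\tf)$. With $q=q(y(\tf))$, the
inequalities \eqref{eq:semiconcave}, \eqref{eq:dual} and \eqref{eq:first} now show that
$J(w^\xi)\le J(w)+\langle q,\hat d_\zeta(\tf)\rangle+C\|\zeta\|_1^2$. This is
\eqref{eq:expansion} with $\ell(\zeta)=\langle q,\hat d_\zeta(\tf)\rangle$.
\end{proof}

The following lemma links the stretching of the short phases to their deletion.

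\begin{lemma}\label{lem:phases}
Let $\delta_i>0$, $0<\eps\le1$, and let $v\in V(\delta)$ be a step function. Then there are
an integer $0\le n\le\tf/\delta_i$, numbers $\eps_1,\ldots,\eps_n\in(0,\eps]$ and step
functions $\zeta_1,\ldots,\zeta_n$ with $\|\zeta_j\|_1\le4\delta_i$ such that
\begin{itemize}
\item[(i)] $\xi=1+\sum_{j=1}^n\eps_j\zeta_j$ is a time change and
$v^\xi\in V(\delta+\eps\delta_ie_i)$,
\item[(ii)] each $\xi_j=1-\zeta_j$ is a time change and $v^{\xi_j}\in V(\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a phase of $v$ short if it has mode $i$, is not the last phase, and has length less
than $(1+\eps)\delta_i$. If there is none, take $n=0$. Otherwise let $I_1,I_2,\ldots$ be the
short phases from left to right, with lengths $h_j\in[\delta_i,2\delta_i)$ and right
endpoints $s_j<\tf$. Let $n$ be the largest index for which
\[
\sigma_n:=\tf-s_n-\eps\sum_{j<n}h_j>0 .
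\]
The index $1$ has this property, and $n\le\tf/\delta_i$. Put
\[
\eps_j=\eps\quad(j<n),\qquad \eps_n=\min\{\eps,\sigma_n/h_n\},\qquad
m=\sum_{j=1}^n\eps_jh_j .
\]
Then $0<m\le\tf-s_n$, so $E=[\tf-m,\tf]$ lies to the right of $I_1,\ldots,I_n$. We define
\[
\zeta_j=\chi_{I_j}-\frac{h_j}{m}\,\chi_E,\qquad j=1,\ldots,n .
\]
These functions have integral zero and $\|\zeta_j\|_1=2h_j\le4\delta_i$.

(i) The function $\xi$ equals $1+\eps_j$ on $I_j$ for $j\le n$, vanishes on $E$ and equals
$1$ elsewhere. Hence it is a time change. Every phase of $v^\xi$ other than the last is the
image of a phase of $v$ that ends strictly before $\tf-m$, and is at least as long as that
phase. So it suffices to show that $s_j<\tf-m$ implies $j\le n$ and $\eps_j=\eps$. If
$\eps_n<\eps$, then $\tf-m=s_n$ and hence $j<n$. If $\eps_n=\eps$, the maximality of $n$
gives $s_{n+1}\ge\tf-m$ whenever $I_{n+1}$ exists, and hence $j\le n$.

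(ii) The function $\xi_j$ vanishes on $I_j$ and is at least $1$ elsewhere. This time change
removes the phase $I_j$ entirely and shortens no other phase. The two neighbors of $I_j$
may merge, and the last phase of $v$ still ends at $\tf$. Thus $v^{\xi_j}\in V(\delta)$.
\end{proof}

\begin{theorem}\label{thm:dwell}
Let Assumptions~\ref{ass:lip}--\ref{ass:cq} hold and let the problem have order
$r\in\{0,1,2\}$. There is a constant $C$ such that for all $\lambda\in B$, $\dmin>0$ and
$\delta,\delta'\in[\dmin,\infty)^N$
\begin{equation}\label{eq:dwell}
|\nu(\lambda,\delta)-\nu(\lambda,\delta')|\le C\,\dmin^{\,r-2}\,|\delta-\delta'| .
\end{equation}
If $r=2$, then $\nu(\lambda,\cdot)$ is $C$-Lipschitz on all of $[0,\infty)^N$.
\end{theorem}
\begin{proof}
Let $\delta\in[\dmin,\infty)^N$, $i\in\Vcal$ and $0<\eta\le\dmin$. We claim that
\begin{equation}\label{eq:step}
0\le\nu(\delta+\eta e_i)-\nu(\delta)\le C\,\dmin^{\,r-2}\eta+C\,\dmin^{-2}\eta^2 .
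\end{equation}
Let $\kappa>0$. By Lemma~\ref{lem:measure} there is an admissible $w=(u,v)\in W$ such that
$v\in V(\delta)$ is a step function and $J(w)\le\nu(\delta)+\kappa$. Apply
Lemma~\ref{lem:phases} with $\eps=\eta/\delta_i$. Then
\[
\nu(\delta+\eta e_i)\le\nu^{v^\xi},\qquad
\|\xi-1\|_1\le4n\eps\delta_i\le4\tf\,\eta/\dmin .
\]

Let $r=0$. The control $v$ has at most $\tf/\dmin$ switching times $t_k$, and $v^\xi=v$
outside the intervals between $t_k$ and $\tau(t_k)$. Each of these has length at most
$\|\xi-1\|_1$. Lemma~\ref{lem:measure} gives
$\nu^{v^\xi}\le\nu(\delta)+\kappa+C\eta/\dmin^2$.

Let $r=1$. Lemma~\ref{lem:expansion} gives $\nu^{v^\xi}\le\nu(\delta)+\kappa+C\eta/\dmin$.

Let $r=2$. Since $v^{\xi_j}\in V(\delta)$, inequality \eqref{eq:expansion} for $\xi_j$ shows
that
\[
\nu(\delta)\le\nu^{v^{\xi_j}}\le\nu(\delta)+\kappa-\ell(\zeta_j)+16C_1\delta_i^2 ,
\]
that is, $\ell(\zeta_j)\le\kappa+16C_1\delta_i^2$. The $\eps_j$ are positive and their sum
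is at most $\tf\eta/\delta_i^2$. Therefore \eqref{eq:expansion} for $\xi$ yields
\[
\nu^{v^\xi}\le\nu(\delta)+\kappa+\frac{\tf\,\eta}{\delta_i^2}\bigl(\kappa+16C_1\delta_i^2\bigr)
+16C_1\tf^2\,\frac{\eta^2}{\dmin^2}.
\]

In all three cases \eqref{eq:step} follows as $\kappa\to0$. For an arbitrary $\eta>0$ we
apply \eqref{eq:step} to $k$ consecutive increments of size $\eta/k$, with $k$ large. The
quadratic terms add up to $C\dmin^{-2}\eta^2/k$ and disappear as $k\to\infty$. Changing one
component at a time, we arrive at \eqref{eq:dwell}.

For $r=2$ we have shown that $\nu$ is $C$-Lipschitz on $(0,\infty)^N$. Given
$\delta\in[0,\infty)^N$, let $\delta^\eta$ be the vector in which the zero components are
replaced by $\eta>0$. Each step function in $V(\delta)$ belongs to $V(\delta^\eta)$ for
small $\eta$. By Lemma~\ref{lem:measure} and monotonicity,
$\nu(\delta^\eta)\to\nu(\delta)$ as $\eta\to0$. Hence the estimate extends to
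$[0,\infty)^N$.
\end{proof}

\section{Joint perturbations}\label{sec:joint}
The constant in Theorem~\ref{thm:lambda} does not depend on $\delta$, and the one in
Theorem~\ref{thm:dwell} does not depend on $\lambda$. This gives our main result, in which
the initial state, the dynamics, the costs, the constraints and the dwell times vary
together.

\begin{theorem}\label{thm:joint}
Let Assumption~\ref{ass:lip} and (CQ) hold and put $L_\nu=L(1+\Gamma/\omega)$.
\begin{itemize}
\item[(i)] For every $\delta\in[0,\infty)^N$, the function $\nu(\cdot,\delta)$ is
$L_\nu$-Lipschitz on $B$.
\item[(ii)] If the problem has order $r\in\{0,1\}$, there is a constant $C$ such that
\[
|\nu(\lambda,\delta)-\nu(\lambda',\delta')|
\le L_\nu|\lambda-\lambda'|+C\,\dmin^{\,r-2}\,|\delta-\delta'|
\]
for all $\lambda,\lambda'\in B$, $\dmin>0$ and $\delta,\delta'\in[\dmin,\infty)^N$.
\item[(iii)] If the problem has order $2$, there is a constant $C$ such that
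\[
|\nu(\lambda,\delta)-\nu(\lambda',\delta')|\le L_\nu|\lambda-\lambda'|+C\,|\delta-\delta'|
\]
for all $\lambda,\lambda'\in B$ and $\delta,\delta'\in[0,\infty)^N$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:lambda}. For (ii) and (iii), pass from $(\lambda,\delta)$ to
$(\lambda',\delta)$ by (i) and from there to $(\lambda',\delta')$ by
Theorem~\ref{thm:dwell}.
\end{proof}

\begin{remark}
A time change creates no new switches. Therefore Theorem~\ref{thm:joint} remains true, with
the same proof and the same constants, if $V(\delta)$ is restricted to step functions with
at most a prescribed number of switches.
\end{remark}

\section{Examples}\label{sec:examples}
We first treat a nonlinear relative of the actuator problem in \cite[Section~5]{GH}. The
other two examples show that Theorem~\ref{thm:joint}(ii) is sharp.

\begin{example}\label{ex:heat}
Let $\Omega\subset\RR^2$ be a smooth bounded domain with smooth subdomains $\Omega_0$ and
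$\Omega_1$. Let $\Theta\in C^3(\RR)$ satisfy $\Theta(0)=0$ and have bounded derivatives of
orders one to three. Consider
\[
\begin{aligned}
&\text{minimize}~\int_0^{\tf}\|y(t)-\hat y(t)\|_{L^2(\Omega)}^2+u(t)^2\,dt~\text{subject to}\\
&\quad y_t=\Delta y+\Theta(y)+u(t)\chi_{\Omega_{v(t)}},\qquad y|_{\partial\Omega}=0,\qquad y(0)=\bar y,\\
&\quad 0\le u(t)\le c_{v(t)},\qquad v\in V(\delta_0,\delta_1).
\end{aligned}
\]
Write $X=H^2(\Omega)\cap H_0^1(\Omega)$. Let $\lambda=(\bar y,c_0,c_1,\hat y)$ range over a
bounded subset $B$ of $X\times\RR^2\times C^2([0,\tf];X)$ on which $c_0,c_1\ge2\omega$ for
some $\omega\in(0,1]$. Appending the running cost to the state, we have
$Y=L^2(\Omega)\times\RR$, $A=\operatorname{diag}(\Delta,0)$ and
$\gamma=\max\{-a,a-c_i\}$, and $\varphi_{\mathrm f}$ is the last coordinate.
Assumption~\ref{ass:lip} and case (a) of (CQ), with $\bar u\equiv\omega$, follow from
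Gronwall's inequality.

The states for $w\in W$ are uniformly bounded in $L^2(\Omega)$. We use the estimate
$\|(-\Delta)^\alpha e^{t\Delta}\|\le C_\alpha t^{-\alpha}$ twice. With $\alpha=1/2$ it
bounds $y$, and hence $\Theta(y)$, in $H_0^1(\Omega)$. Since
$\chi_{\Omega_i}\in H^{1/4}(\Omega)=D((-\Delta)^{1/8})$, the term
$\Theta(y)+u\chi_{\Omega_v}$ is then bounded in $D((-\Delta)^{1/8})$. With $\alpha=7/8$ it
follows that $y$ is bounded in $X$. So we can take for $K$ a ball in $X\times\RR$, and the
problem has order~$1$.

On the first component, $|\cdot|_{-1}$ is equivalent to the norm of $X^*$. The Taylor
remainder of $\Theta$ is bounded in $L^1(\Omega)$ by a multiple of $\|x'-x\|_{L^2}^2$, and
$L^1(\Omega)$ embeds into $X^*$. The running cost has bounded second derivatives in
$(t,x)$. This gives \eqref{eq:taylor}. For $x$ in a ball of $X$, the function $\Theta'(x)$
is bounded in the algebra $H^2(\Omega)$, so multiplication by it is uniformly bounded on $X$
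and on $X^*$. The gradient $2(x-\hat y(t))$ of the running cost is bounded in $X$. This
gives \eqref{eq:dual}. The continuity of $f_yz$ follows by dominated convergence, and
\eqref{eq:semiconcave} is trivial. Thus the problem has order $2$, and $\nu$ is Lipschitz
continuous on $B\times[0,\infty)^2$.
\end{example}

\begin{example}\label{ex:one}
Let $\tf=4$, $\Vcal=\{0,1\}$, $\dot y=2v-1$, $y(0)=0$ and $c(t)=\max\{t-2,0\}^2$. We
minimize
\[
\Phi(v)=\int_0^4v\,(y^2+c)\,dt+\Bigl|\int_0^4v\,dt-1\Bigr|
\]
over $V(\delta)$. With the two integrals appended to the state, this problem has order $1$.
Call the phases of mode $1$ pulses. Let $n\ge2$, $h=1/n$ and $\delta=(h/2,h)$. A pause of
length $h/2$, followed by $n$ pulses of length $h$ with pauses of length $h$ between them
and by a final pause, shows that $\nu(\delta)\le h^2/12$.

Now let $\eta\ge0$ and $v\in V(\delta+\eta e_1)$. Suppose that, apart from the last phase,
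$v$ has $m$ pulses of total length $p$. Let $x$ be the length of the last phase if it is a
pulse, and $x=0$ otherwise. If $x>1$, then $\Phi(v)\ge1$. If $x\le1$, then
$\int_0^4vc\,dt\ge x$, and $x+|p+x-1|\ge|p-1|$. In particular $\Phi(v)\ge1$ if $m=0$. A
pulse of length $l$ contributes at least $l^3/12$ to $\int_0^4vy^2\,dt$. So in the remaining
cases
\[
\Phi(v)\ge\frac{p^3}{12m^2}+|p-1|\ge
\begin{cases}
1/(12(n-1)^2), & 1\le m<n,\\
h^2/12+\eta/h, & m=n,\\
h, & m>n.
\end{cases}
\]
Here we used that the middle expression is minimal at $p=1$ and that $p\ge m(h+\eta)$. For
small $\eta$ we conclude that
\[
\nu(\delta+\eta e_1)-\nu(\delta)\ge\eta/h .
\]
Hence the factor $\dmin^{-1}$ for order $1$ is optimal.

The only requirement of order $2$ that fails here is \eqref{eq:semiconcave}. The same value
function results from minimizing the smooth cost $1+\int_0^4\bigl(v(y^2+c)+2u-v\bigr)\,dt$
subject to $0\le u\le2$ and $\int_0^4(v-u)\,dt\le1$. This problem satisfies (CQ) with
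$\bar u\equiv1$ and violates only the requirement that $\psi$ be absent. So
Theorem~\ref{thm:joint}(iii) extends neither to convex Lipschitz terminal costs nor to a
single linear integral constraint.

Finally, minimize $\Phi$ subject to $\int_0^4v\,dt\le\lambda$, where $\lambda\in[1/2,3/2]$.
The hypotheses of Theorem~\ref{thm:single} hold with $\bar v\equiv0$. We have
$\nu(1,\delta)\le1/(12n^2)$, whereas $\lambda<1$ forces $m<n$ and thus
$\nu(\lambda,\delta)\ge1/(12(n-1)^2)$. So for arbitrarily small positive dwell times, a
single Slater point does not even give continuity in $\lambda$.
\end{example}

\begin{example}\label{ex:zero}
Given positive integers $n_1,n_2,\ldots$, put $l_1=1$, $h_k=l_k/(2n_k+1)$, $l_{k+1}=h_k/8$
and $\tf=\sum_kl_k$. Divide $[0,\tf)$ into consecutive blocks of lengths $l_k$, and divide
the $k$-th block into $2n_k+1$ cells of length $h_k$. Let $v^*$ alternate between $0$ and
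$1$ from cell to cell. We minimize $y(\tf)$ subject to $\dot y=|v-v^*(t)|$, $y(0)=0$ and
$v\in V(h,h)$. This problem has order $0$, and its value $\nu(h)$ is the infimum of
$|\{v\ne v^*\}|$. Following $v^*$ up to the end of the $k$-th block and not switching
afterwards gives $\nu(h_k)\le\sum_{j>k}l_j\le h_k/4$.

Let $\eta_k=h_k/(2n_k^2)$ and let $v$ have dwell time $h_k+\eta_k$. Consider the $2n_k$
open windows of length $h_k$ centered at the inner cell boundaries of the $k$-th block. Each
contains at most one switch of $v$. If one of them contains none, then
$|\{v\ne v^*\}|\ge h_k/2$. Otherwise let $x_j$ be the signed offset of the switch from the
center of the $j$-th window. Then $x_{j+1}-x_j\ge\eta_k$, and this window contributes at
least $|x_j|$ to $|\{v\ne v^*\}|$. Thus again
\[
|\{v\ne v^*\}|\ge\sum_{j=1}^{n_k}(x_{j+n_k}-x_j)\ge n_k^2\eta_k=h_k/2 .
\]
It follows that
\[
\frac{\nu(h_k+\eta_k)-\nu(h_k)}{\eta_k}\ge\frac{n_k^2}{2}\ge\frac{l_k^2}{18}\,h_k^{-2}.
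\]
Let $\varrho$ be any positive function with $\varrho(h)\to0$ as $h\to0$. Since $l_k$ is
fixed before $n_k$ is chosen, we can arrange that $l_k^2/\varrho(h_k)\to\infty$. Hence the
factor $\dmin^{-2}$ for order $0$ cannot be replaced by $\varrho(\dmin)\,\dmin^{-2}$.
\end{example}

\section{Conclusion}
The Lipschitz continuity established in \cite{GH} does not depend on linear dynamics or
convex costs, and it persists in two situations where integer controls become infeasible.
Without dwell times, one Slater point suffices for a class of integral and state
constraints. With minimum dwell times, the optimal value is locally Lipschitz jointly in
the data and in the positive dwell times. The optimal growth of the constant is
$\dmin^{-2}$ for problems of order $0$ and $\dmin^{-1}$ for problems of order $1$, and for
order $2$ the constant is uniform up to vanishing dwell times.

The uniform estimate uses that any single phase can be deleted. This is no longer possible
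if certain transitions between modes are forbidden, and we leave open how the Lipschitz
constant behaves in that case.

\end{document}
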